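# Step Sizes Alone Remove the Exponential Curvature Cost of Deep Linear Networks in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a deep linear network trained with the squared geodesic loss in hyperbolic space of curvature $K$. Li et al. show that a stable constant step size can be exponentially small in $\sqrt{|K|}$, and they state that no schedule avoids this cost. We prove that a choice of step sizes does avoid it. For every fixed finite dataset and every depth, a randomized step-size search finds a gradient descent trajectory that reaches an $\varepsilon$-stationary point, using an expected $\mathrm{poly}(\sqrt{|K|},\log(1/\varepsilon))\,\varepsilon^{-2}$ evaluations. The one hypothesis is that the initialization confines the weights to a compact set on which the factorization is nondegenerate. The factor $\varepsilon^{-2}$ disappears under gradient dominance, which we verify for inputs that form a basis and for realizable data below a curvature-independent loss level. Two lower bounds delimit the result. The exponential cost returns if the loss must stay small along each update segment, or if the dataset may grow with the curvature.

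## 1 Introduction

Hyperbolic space has room for hierarchies because its geodesics separate exponentially fast. The same property makes losses sharp. At curvature $K=-k^2$ and radius $R$, the exponential map magnifies sideways errors by the Rauch factor $S_K(R)=\sinh(kR)/(kR)$.

Li et al. study this effect in deep linear networks. Their iteration bound contains the factor $S_K(R)^2$, and they give an example in which every constant step above $2/S_K(R)^2$ is unstable. Remark 16 of their main text concludes that no schedule can avoid the factor. Their example, however, concerns constant steps only. We ask whether the exponential cost belongs to gradient descent, or only to the way its step size is chosen.

It belongs to the step size. Each sample creates an exponentially narrow ravine in the loss. Different samples give ravines of exponentially different widths, their walls are nonconvex, and depth bends them. But the transverse force of each sample points exactly at a fixed line. This allows gradient descent to leave a ravine with a long step and return to it with polynomially many short ones.

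**Our Contributions.** As in Li et al., the tangent-space data stay fixed while the curvature varies.

1. A **descent lemma** (Theorem 3) for blocks of gradient steps, with polynomial dependence on $k$. It assumes no tube, convexity, whitening or realizability.
2. A **convergence theorem** (Theorem 7) with the same dependence. It gives global minima from large classes of initializations (Corollaries 8 and 9).
3. A **two-step solution** of the sharpness example of Li et al. (Proposition 10).
4. Two **lower bounds**. Crossing regions of higher loss can be necessary (Proposition 11), and no polynomial bound is uniform in the size of the dataset (Proposition 12).

Complete proofs are in the supplementary material.

## 2 Related Work

**Deep linear networks.** Arora et al. (2018) prove linear convergence in Euclidean space using a deficiency margin and the near-conservation of layer imbalance. We use both ideas. Min et al. (2021) use imbalance to prevent degeneracy. Li et al. treat the intrinsic loss, and are the closest work.

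**Variable step sizes.** Chebyshev steps accelerate quadratics (Young, 1953), and long steps accelerate smooth convex problems (Grimmer, 2024; Altschuler and Parrilo, 2025). These bounds contain a fixed power of the smoothness or condition number, which here is exponential in $k$.

Logarithmic dependence is known for two-cluster quadratics (Oymak, 2021) and for sums of non-interacting, well-conditioned convex functions (Kelner et al., 2022). Our nesting of short and long steps follows Kelner et al. Davis et al. (2024) alternate short and long steps along a curved ravine, locally and for one fixed smooth function. Normalized steps of geometrically decreasing length are classical (Goffin, 1977). Our guarantee covers several interacting, curved, nonconvex ravines, uniformly as they become singular.

**Optimization on manifolds.** Negative curvature obstructs acceleration when the parameter itself lies on the manifold (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022). Criscitiello (2026) gives tight lower bounds in the Lipschitz case. These are oracle bounds over function classes, whereas we study one fixed loss with Euclidean parameters.

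## 3 Preliminaries

**Network and losses.** Fix data $(\xi_i,\tilde y_i)\in\mathbb R^{d_0}\times\mathbb R^{d_N}$ for $i\in[m]$, and let $K=-k^2$ with $k\ge1$. For weights $W=(W_1,\dots,W_N)$ put $A=A(W)=W_N\cdots W_1$ and $v_i=A\xi_i$. The intrinsic loss is

$$\mathcal L(W)=\mathcal F(A)=\frac1m\sum_i f_i(v_i),\qquad f_i(v)=\tfrac12 d_K(\exp_o v,\exp_o\tilde y_i)^2 .$$

Write $g=\nabla\mathcal L$. Unmarked norms are Euclidean or Frobenius. Since $\exp_o$ expands distances, the surrogate $\mathcal E=\frac1{2m}\sum_i|v_i-\tilde y_i|^2$ satisfies

$$\mathcal E\le\mathcal L\le\frac1{2m}\sum_i(|v_i|+|\tilde y_i|)^2. \tag{1}$$

**Axes and stiffness.** Write $\tilde y_i=b_iu_i$ with $b_i\ge0$ and $|u_i|=1$, and decompose $v=xu_i+z$ with $z\perp u_i$. By rotational symmetry,

$$\nabla f_i(v)=(\partial_xf_i)\,u_i+\alpha_i(v)\,z \tag{2}$$

for a scalar *stiffness* $\alpha_i$. The transverse part of $v_i$ is $z_i=T_iA$, where $T_i$ is the linear map $A\mapsto(I-u_iu_i^\top)A\xi_i$. For $B\subseteq[m]$ let $V_B=\bigcap_{i\in B}\ker T_i$.

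**Definition 1 (Height).** *The height $\mathrm{ht}(B)$ is the greatest length of a sequence of indices in $B$, each of which strictly shrinks the running intersection of the kernels $\ker T_i$. Put $p=\max(1,\mathrm{ht}([m]))$.*

Thus $p\le\min(m,d_0d_N)$. If $B'\subseteq B$ and $V_{B'}\ne V_B$, then $\mathrm{ht}(B')<\mathrm{ht}(B)$.

**Initialization.** Let $\mathcal D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top$.

**Definition 2 (Confinement).** *Weights $W$ are regular if the differential $DA(W)$ is surjective. Fix $\beta>0$ and a compact set $\Omega$ of regular weights. An initialization $W(0)$ is confined if $\Omega$ contains every $W$ with*

$$\mathcal L(W)\le\mathcal L(W(0))+\beta,\qquad \|\mathcal D_j(W)-\mathcal D_j(W(0))\|\le\beta\quad\text{for all }j.$$

Constants $C,c>0$ depend on the data, the architecture, $\Omega$ and $\beta$. They never depend on curvature or accuracy. We fix a closed neighborhood $\Omega_1$ of $\Omega$ that is compact and regular.

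## 4 Main Results

### 4.1 A Descent Lemma without the Rauch Factor

A *step of length $h$* is the gradient step $W\leftarrow W-\eta g(W)$ with $\eta=h/\|g(W)\|$. It does nothing if $g(W)=0$. The search has one tuning parameter, a large integer $n$. Put

$$M_0=\log n,\qquad \theta_j=M_{j-1}^{-4},\qquad M_j=\theta_j^{-(2m+3)},\qquad M=M_p,\qquad \nu=240p+81 .$$

Each $M_j$ is a fixed power of $\log n$.

**Relaxation.** $\mathrm{Relax}_0(\delta)$ does nothing. For $j\ge1$, $\mathrm{Relax}_j(\delta)$ performs the following *round* for $t=0,1,\dots$, as long as $\delta_t:=(1-1/M_j)^t\delta\ge e^{-2n}$.

1. Draw $l\in\{1,\dots,m+1\}$ with probability proportional to $\theta_j^{-2l}$, and set $h=\theta_j^l\delta_t$.
2. Run $\mathrm{Relax}_{j-1}(h)$.
3. Take a step of length $h$.

It then truncates its trajectory at an iterate of least gradient norm, the starting point included.

**Epochs.** A *trial* from $W$ draws $\delta$ uniformly from $\{1,e^{-1},\dots,e^{-n}\}$. It runs $\mathrm{Relax}_p(\delta)$, takes a step of length $\delta$, and runs $\mathrm{Relax}_p(M\delta)$. Let $W^+$ be its endpoint and $\ell$ the length of its retained path. The trial is accepted if

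$$\mathcal L(W^+)\le\mathcal L(W)-n^{-\nu}\|g(W^+)\|^2-n\ell^2+e^{-n}. \tag{3}$$

An *epoch* repeats trials from $W$ until one is accepted.

The retained path is an ordinary gradient descent trajectory, with each step size shared by all layers. As in a line search, some tentative steps are discarded. Our bounds count every loss and gradient evaluation, including the discarded ones.

**Theorem 3 (Descent lemma).** *There is $C$ such that, for $n\ge Ck$, a trial from any $W\in\Omega$ is accepted with probability at least $1/(4n+4)$. An epoch from $W$ uses at most $n^{p+2}$ evaluations in expectation.*

*Proof sketch.* Split the samples into stiff and soft ones at a gap in their stiffnesses. The first relaxation reduces the stiff forces until the force along the ravine is visible in the gradient. The long step then advances along the ravine, and the second relaxation returns to its floor without undoing the advance.

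### 4.2 Relaxation onto the Ravine Floor

The first lemma shows that the stiffness controls every exponentially large quantity in a sample loss.

**Lemma 4 (Shape of a sample loss).** *Fix $R_1$. Let $|v|,b\le R_1$, let $d=\sqrt{2f(v)}$, and let $Q\ge Ck^9$, where $C=C(R_1)$. Then:*

*(a) $\frac14e^{k(b-d)}\le\alpha\le e^{Ck}$, and $\alpha|z|^2$, $|\partial_xf|$ and $|\partial_x^2f|$ are at most $Q$.*

*(b) $|\partial_x\log\alpha|\le Q$ and $|\nabla_z\log\alpha|\le Q+\min(Q\alpha|z|,\,2/|z|)$.*

*(c) The excess $U=f-\frac12(x-b)^2$ satisfies $0\le U\le Q\alpha|z|^2$ and $|\partial_xU|\le Q\alpha|z|^2$.*

Transverse forces cannot cancel one another. This is the scaled projection bound of Stewart (1989) and Todd (1990).

**Lemma 5 (No cancellation).** *For all weights $a_i\ge0$ and all matrices $\Delta$,*

$$\sum_i a_i|T_i\Delta|\le C\Big\|\sum_i a_iT_i^\top T_i\Delta\Big\|.$$

Given a matrix $A^*$, write $\zeta_i(W)=T_i(A(W)-A^*)$ and $\varphi_B=\sum_{i\in B}\alpha_i|\zeta_i|$.

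**Lemma 6 (Relaxation).** *Let $n\ge Ck$, $\mathrm{ht}(B)\le j\le p$ and $E\ge e^{-n}$, and suppose $|\zeta_i(W)|\le\delta\le1/n$ for $i\in B$. Suppose that the ball of radius $M_j\delta$ about $W$ lies in $\Omega_1$, and that on this ball*

$$\Big\|g-\frac1m\sum_{i\in B}\alpha_iD\zeta_i^\top\zeta_i\Big\|\le E+\frac{\varphi_B}n,\qquad |\zeta_i|\,\|\nabla_W\log\alpha_i\|\le\log n\quad(i\in B). \tag{4}$$

*Then, with probability at least $\frac12$, $\mathrm{Relax}_j(\delta)$ started at $W$ ends at a point with $\|g\|\le M_jE$.*

*Proof sketch.* The inner call reduces the force of the nearby ravines, so that the next step aims at the farther ones. The right meaning of "nearby" is unknown and is guessed through $l$. The distribution of $l$ gives every scale the same expected harm, and the gain at the right scale exceeds the total.

### 4.3 Convergence

**Theorem 7 (Polynomial dependence on curvature).** *Let $W(0)$ be confined and $0<\varepsilon<1$. Run epochs with $n=\lceil C(k+\log(1/\varepsilon))\rceil$.*

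1. *A point with $\|g\|\le\varepsilon$ is reached after an expected $n^{O(p)}\varepsilon^{-2}$ evaluations.*
2. *Suppose $\|g\|^2\ge\mu(\mathcal L-\inf\mathcal L)$ on $\Omega\cap\{\mathcal L\le\mathcal L(W(0))+\beta\}$, and let $C$ depend also on $\mu>0$. Then a point with $\mathcal L-\inf\mathcal L\le\varepsilon$ is reached after an expected $n^{O(p)}$ evaluations.*

*The constant in the exponent is absolute.*

*Proof sketch.* Sum (3). The term $n\ell^2$ controls the drift of the imbalance, so every epoch starts in $\Omega$.

**Corollary 8 (Arbitrary initial loss).** *Suppose the inputs span $\mathbb R^{d_0}$, and let the targets be arbitrary. Each of the following initializations is confined, with $\Omega$ and $\beta$ independent of $K$:*

1. *every initialization, if $N=1$;*
2. *almost every initialization, if $N=2$ and $d_1\ge d_0+d_2$;*
3. *every initialization with square layers and all $\mathcal D_j\succ0$, at any depth.*

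*Hence Theorem 7(1) applies. If the inputs form a basis, Theorem 7(2) applies too, with $\mu$ independent of $K$.*

**Corollary 9 (Realizable data).** *Let $\frac1m\sum_i\xi_i\xi_i^\top=I$ and $\tilde y_i=\Phi\xi_i$, with $\Phi$ of full rank. Fix*

$$0<\ell_0<\min\Big(\sigma_{\min}(\Phi)^2,\ \tfrac1m\min_{b_i>0}b_i^2\Big).$$

*For all large $k$ and at any depth, Theorem 7(2) applies to every $W(0)$ in a fixed bounded set with $2\mathcal L(W(0))\le\ell_0$. The constants are independent of $K$.*

The tube hypothesis in Theorem 9 of Li et al. forces the initial loss to zero as $k\to\infty$. By (1), this forces fixed data to be realizable. Corollary 9 therefore covers their large-curvature regime and replaces its exponential factor by a polynomial one.

### 4.4 Sharpness

**Proposition 10 (Two steps).** *If $N=m=d_0=1$ and $\xi_1=1$, the step sizes $\eta_0=1/\alpha_1(W(0))$ and $\eta_1=1$ reach zero loss from every initialization.*

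This is the sharpness example of Li et al. Its ravine is a straight line. A second layer can bend the ravine and create a real obstruction.

**Proposition 11 (Staying low is exponentially slow).** *There is a two-layer, one-sample instance of Corollary 9, with initial loss $1/32$, that has the following property for large $k$. If $\mathcal L\le1/8$ along every weight-space segment $[W(t),W(t+1)]$, then halving the loss takes at least $e^{k/9}$ gradient steps, whatever the step sizes.*

**Proposition 12 (The dataset must enter the bound).** *Let $T$ be an integer with $1\le T\le S_K(R)/2$, and let $\bar\eta<\infty$. There are whitened realizable data with $m=d_0=T+1$ and target radii at most $R$, and a depth-one initialization, such that no $T$ step sizes in $[0,\bar\eta]$ halve $\max_i|z_i|$.*

## 5 Scope and Limitations

The theorems concern growth in the curvature. Their constants and exponents are far too large for practical use, and we report no experiments. Arithmetic is exact. The step sizes adapt to observed gradient norms and losses, and we do not settle whether a sequence fixed in advance can do as well. Under gradient dominance our bound is polylogarithmic in $1/\varepsilon$, whereas a constant step gives a logarithm at fixed $K$. Degenerate factorizations are not covered.

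## 6 Conclusion

The Rauch factor limits constant steps, and an exponential cost can persist for every rule that keeps its update segments at low loss. Gradient descent itself does not have to pay it. For fixed data and a confined initialization, choosing the step sizes makes the cost polynomial in the curvature at every depth.

## References

J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

S. Arora, N. Cohen, N. Golowich, and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. arXiv:1810.02281, 2018.

C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.

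D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 1977.

B. Grimmer. Provably faster gradient descent via long steps. *SIAM Journal on Optimization*, 2024.

L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.

J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

Z. Li, T. Iyadomi, L. Jones, S. He, M. Syed, W. Chang, and B. Xiong. The influence of curvature on deep linear networks on Riemannian manifolds. Manuscript.

H. Min, S. Tarmoun, R. Vidal, and E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.

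S. Oymak. Provable super-convergence with a large cyclical learning rate. *IEEE Signal Processing Letters*, 2021.

G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 1989.

M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 1990.

D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 1953.

# Supplementary Material

## A Proofs

Whenever $n$ appears, it exceeds a sufficiently large constant. In particular, any fixed multiple of a fixed power of $M$ is at most $n$.

### A.1 Proof of the Shape Lemma

First take $k=1$ and $|v|,b\le\rho$, where $\rho\ge1$. Put $t=|z|^2$, $a=|v|$ and $P=\cosh d$. Let $\Sigma(q)=\sum_{j\ge0}q^j/(2j+1)!$, evaluated at $q=x^2+t$, so that $\Sigma=\sinh(a)/a$.

*Step 1 (Law of cosines).* We have $P=\cosh a\cosh b-x\Sigma\sinh b$. Hence

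$$P=\cosh(x-b)+\tfrac12\int_0^tJ(x,t')\,dt',\qquad J=\Sigma\cosh b-2x\Sigma'\sinh b. \tag{5}$$

Since $e^{2a}-1\ge2a+2a^2$, we have $2a\Sigma'=(\coth a-1/a)\Sigma\le a\Sigma/(1+a)$. Therefore

$$\frac{\Sigma\cosh b}{1+a}\le J\le2\Sigma\cosh b. \tag{6}$$

Comparing coefficients gives $0\le\Sigma^{(j)}\le\Sigma$. Thus $|J_t|,|J_x|,|J_{xx}|\le\lambda J$ with $\lambda=C\rho^4$, and (5) gives $|P_x|,|P_{xx}|\le\lambda P$. Also $J(x,t')\ge J(x,t)e^{-\lambda(t-t')}$, so $P\ge Jt/(2+2\lambda t)$. That is,

$$J/P\le2/t+2\lambda. \tag{7}$$

*Step 2 (Parts (a) and (b)).* Write $f=\psi(P)$ with $\psi=\frac12\operatorname{arcosh}^2$. Then

$$\psi'=\frac d{\sinh d}\le1,\qquad 1\le P\psi'\le1+d,\qquad |\psi''|\le\frac{\psi'}P.$$

The last inequality is equivalent to $d\le\sinh d\cosh d$. Since $\alpha=2f_t=\psi'J$, we get $J/P\le\alpha\le(1+2\rho)J/P$.

From (6) and $\Sigma\ge(1+a)/2$ we obtain $\frac14e^{b-d}\le\alpha\le2e^{2\rho}$. By (7) and the chain rule, $\alpha t$, $|f_x|$ and $|f_{xx}|$ are at most $C\rho^9$, and

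$$|\partial_x\log\alpha|\le2\lambda,\qquad |\nabla_z\log\alpha|\le2\lambda\rho+|z|J/P\le4\lambda\rho+\min(\alpha|z|,2/|z|).$$

*Step 3 (Part (c)).* We have $U=\frac12\int_0^t\alpha\,dt'\ge0$, so $|U_x|\le2\lambda U$. Put $P_0=\cosh(x-b)$. Using $\log(P/P_0)\le d$ and $y\le(1+y)(1-e^{-y})$,

$$U\le(1+d)\log(P/P_0)\le(1+d)^2(P-P_0)/P.$$

By (6) and the monotonicity of $\Sigma$, $P-P_0\le(1+\rho)Jt$. Hence $U\le C\rho^3\alpha t$.

For general $k$, the loss and stiffness are $k^{-2}f(kv)$ and $\alpha(kv)$, with target radius $kb$. Taking $\rho=Ck$ gives all three parts. $\square$

### A.2 Proof of No Cancellation

Let $T$ stack the maps $T_i$, and put $y=(a_iT_i\Delta)_i$. Each coordinate of $y$ is zero or has the same sign as that coordinate of $T\Delta$. The vectors with this property form a closed cone, and every nonzero member $y'$ satisfies $\langle T^\top y',\Delta\rangle>0$. By compactness, $|y'|\le C\|T^\top y'\|$ on the cone. There are only finitely many sign patterns. $\square$

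### A.3 Proof of the Relaxation Lemma

By induction, the path of $\mathrm{Relax}_j(\delta)$ has length at most $\sum_t(M_{j-1}+1)\theta_j\delta_t\le M_j\delta$. This path, and the ball of each inner call, therefore lie in the given ball. There are at most $3nM_j$ rounds.

We use induction on $j$. If $j=0$, then $\zeta_i=0$ for $i\in B$, so $\|g\|\le E$. Let $j\ge1$ and $\theta=\theta_j$.

Call a point *good* if $\|g\|\le M_jE$. It suffices to show that the path visits a good point before its final truncation. Lemma 5, regularity and (4) give

$$c\varphi_B-E\le\|g\|\le C\varphi_B+E. \tag{8}$$

At a point that is not good, therefore, $\|g\|\asymp\varphi_B$ and $E\le C\varphi_B/M_j$.

*Step 1 (A potential).* The map $Z=(\zeta_i)_{i\in B}$ is a submersion into the image of $(T_i)_{i\in B}$. Taking inverses on that image, define

$$X=DZ^\top(DZ\,DZ^\top)^{-1}Z,\qquad \Psi=\tfrac12\|X\|^2,\qquad \omega=\max_{i\in B}|\zeta_i|.$$

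Then $D\zeta_i[X]=\zeta_i$ and $\nabla\Psi=X+O(\omega^2)$, and the Hessian of $\Psi$ is bounded. Moreover $c\omega^2\le\Psi\le\Gamma\omega^2$ for a constant $\Gamma\ge1$.

Pairing (4) with $X$ shows that a step of length $h'$ from a point that is not good changes $\Psi$ by at most

$$-ch'\,\frac{\sum_{i\in B}\alpha_i|\zeta_i|^2}{\varphi_B}+Ch'\omega\,(M_j^{-1}+\omega)+Ch'^2. \tag{9}$$

*Step 2 (Harm in one round).* Let $Y_t=\Psi/\delta_t^2$ at the start of round $t$. Suppose $Y_t\le2\Gamma$ and that the round visits no good point. Its path has length at most $2M_{j-1}h\le\delta_t$, so $\omega\le C\delta_t\le C/n$ throughout. Since $h\ge\theta^{m+1}\delta_t\ge\delta_t/M_j$, the positive terms of (9) sum to at most $Hh^2$, where $H=CM_{j-1}^2$.

*Step 3 (Gain at the right scale).* Suppose also that $Y_t\ge\Gamma$, so that $\omega\ge\delta_t$ at the start of the round. One of the $m+1$ intervals $(\theta^l\delta_t,\theta^{l-1}\delta_t]$ contains no $|\zeta_i|$. Fix such an $l$, and suppose it is drawn.

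Let $B'=\{i\in B:|\zeta_i|\le h\}$. If $V_{B'}=V_B$, equivalence of norms would give $\omega\le Ch<\delta_t$. Hence $\mathrm{ht}(B')\le j-1$.

For $i\in B\setminus B'$ we have $|\zeta_i|>M_{j-1}^4h$. By the second condition in (4), both $|\zeta_i|$ and $\alpha_i$ vary by at most a factor $2$ on the inner ball, whose radius is $M_{j-1}h$. So (4) holds there for $B'$, with $E'=E+C\varphi_{B\setminus B'}$ evaluated at the start of the round.

By induction, with probability at least $\frac12$ the inner call ends with $\|g\|\le M_{j-1}E'$. Let $\mathcal A$ be the event that this $l$ is drawn and this bound holds. If the endpoint is not good, (8) gives $\varphi_B\le CM_{j-1}\varphi_{B\setminus B'}$ there. For the step that follows, the first term of (9) is then at most

$$-\frac{ch^2}{\theta M_{j-1}}=-cM_{j-1}^3h^2\le-H'h^2,\qquad H':=(8m+13)H.$$

*Step 4 (Drift).* Let $\varpi=(\sum_l\theta^{-2l})^{-1}\ge\theta^{2m+2}/2$, so that $\Pr(l)\,\theta^{2l}=\varpi$ for every $l$. Passing from $\delta_t$ to $\delta_{t+1}$ increases $Y$ by at most $9\Gamma/M_j\le\varpi H$. Hence, unless a good point is visited,

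$$Y_{t+1}\le Y_t+\Delta_t+\varpi H,\qquad \Delta_t=(H-H'\mathbf 1_{\mathcal A})\theta^{2l},$$

where we take $\mathcal A=\emptyset$ if $Y_t<\Gamma$.

Put $\lambda=1/(H'\theta^2)\ge1/\theta$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So, conditionally on the past and when $\Gamma\le Y_t\le2\Gamma$,

$$\mathbb E\,e^{\lambda\Delta_t}\le1+\lambda\varpi\Big(2(m+1)H-\frac{H'-H}4\Big)=1-\lambda\varpi H.$$

Let $\Upsilon_t=e^{\lambda(Y_t-\Gamma)}$. Stop this process at the first round that visits a good point, setting it to zero, or at the first time that $Y_t>2\Gamma$.

Its conditional expectation does not increase when $Y_t\ge\Gamma$, and $\Upsilon_{t+1}\le e^2$ when $Y_t<\Gamma$. Since $\Upsilon_0\le1$, Markov's inequality bounds the probability of stopping with $Y_t>2\Gamma$ by

$$(1+3e^2nM_j)\,e^{-1/\theta}\le\tfrac12 .$$

Here we used $1/\theta\ge\log^4n$.

Otherwise, either a good point was visited or the last round ends with $\omega\le Ce^{-2n}$. In the second case, $\alpha_i\le e^{Ck}\le e^{n/2}$ gives $\varphi_B\le E$, so that endpoint is good by (8). The same applies to the starting point if there are no rounds. $\square$

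### A.4 Proof of the Descent Lemma

Let $W^0\in\Omega$. Apply Lemma 4 with $Q=n^{10}$ and with $R_1$ bounding all targets and all outputs on $\Omega_1$. Put $\sigma_i=(1+\alpha_i)^{-1/2}$. Since $\nabla_z\partial_xf=(\partial_x\alpha)z$, parts (a) and (b) give

$$|\nabla\sigma_i|\le2Q,\qquad |\nabla f_i|\le2Q/\sigma_i,\qquad \|\nabla^2f_i\|\le CQ/\sigma_i^2. \tag{10}$$

*Step 1 (Stiff and soft samples).* Among the nested sets $\{i:\sigma_i(W^0)\le Q^{-12l}\}$, for $0\le l\le p+1$, two consecutive ones have equal height. So there is $r\in[Q^{-12p},1]$ for which

$$B=\{i:\sigma_i(W^0)\le r\},\qquad B_0=\{i:\sigma_i(W^0)\le rQ^{-12}\}$$

satisfy $V_B=V_{B_0}$. In particular,

$$\sum_{i\in B}|T_i\Delta|\le C\sum_{i\in B_0}|T_i\Delta|\quad\text{for all }\Delta. \tag{11}$$

Put

$$s=rQ^{-6},\qquad \Lambda=Q^{-4}s^{-2}=Q^8r^{-2}\le n^{\nu-1},$$

and let $\mathcal B$ be the closed ball of radius $s$ about $W^0$. By (10), within distance $Cs$ of $v_i(W^0)$,

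$$\begin{aligned}&|\nabla f_i|\le CQ/r,\quad \|\nabla^2f_i\|\le CQ/r^2&&(i\notin B),\\ &\alpha_i\ge cQ^2\Lambda&&(i\in B_0).\end{aligned} \tag{12}$$

Let $Z=(z_i)_{i\in B}$. Lemma 4(a) and (11) give $|Z(W^0)|\le Cs/Q^5$.

*Step 2 (A point on the floor).* Let $\mathcal N=(\ker DZ(W^0))^\perp$. By the inverse function theorem, $Z$ is bi-Lipschitz on the slice $(W^0+\mathcal N)\cap\mathcal B$, and it has a zero $W^\circ$ there with $\|W^\circ-W^0\|\le Cs/Q^5$. Let $W^*$ minimize $\mathcal L$ on this slice. A star denotes a value at $W^*$.

Let $\tilde{\mathcal L}$ be the loss with $f_i$ replaced by $\frac12(x_i-b_i)^2$ for $i\in B$. On $\mathcal B$ we have $\|\nabla\tilde{\mathcal L}\|\le CQ/r$. By (2), (11) and (12), we also have $\mathcal L-\tilde{\mathcal L}\ge cQ^2\Lambda|Z|^2$. Since $\mathcal L(W^*)\le\mathcal L(W^\circ)=\tilde{\mathcal L}(W^\circ)$,

$$cQ^2\Lambda\|W^*-W^\circ\|^2\le CQr^{-1}\|W^*-W^\circ\|.$$

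As $Q/r=\Lambda s/Q$, it follows that $\varrho:=\|W^*-W^0\|\le Cs/Q^3$. Thus $W^*$ is interior to the slice, and $g^*\perp\mathcal N$.

The vector $\frac1m\sum_{i\in B}\alpha_iDz_i^\top z_i$ at $W^*$ differs from $g^*$ by $O(Q/r)$. Its distance from $\mathcal N$ is at most $Cs$ times its norm. Hence its norm is $O(Q/r)$, and Lemma 5 gives

$$\alpha_i^*|z_i^*|\le CQ/r\quad(i\in B),\qquad \gamma:=\|g^*\|\le CQ/r=C\Lambda s/Q. \tag{13}$$

*Step 3 (Estimates for one sample).* Fix $i\in B$ and drop the index. Let $|v|\le R_1$ and $|v-v^*|\le Cs$, and put $\zeta=z-z^*$ and $\alpha=\alpha(v)$. Note that $|z^*|\le Cs$.

Apply Lemma 4(b) and Grönwall's inequality to $1/\alpha$ along $[v^*,v]$. For every $v'$ on this segment,

$$\Big|\frac1{\alpha(v')}-\frac1\alpha\Big|\le CQ\Big(\frac{|v-v^*|}\alpha+(|z^*|+|\zeta|)|\zeta|\Big). \tag{14}$$

Take $v'=v^*$ and multiply by $\alpha\alpha^*|z^*|$. With (13), this gives

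$$|\alpha z-\alpha^*z^*-\alpha\zeta|=|\alpha-\alpha^*||z^*|\le CQ^2r^{-1}|v-v^*|+CQ^{-4}\alpha|\zeta|. \tag{15}$$

By (13), $Q\alpha^*|z^*|^2\le CQ^{-4}$. If $\alpha|\zeta|^2\le Q^{-2}$, the right side of (14) is therefore $o(1/\alpha+1/\alpha^*)$. Hence

$$\alpha|\zeta|^2\le Q^{-2}\quad\Longrightarrow\quad \alpha(v')=(1+o(1))\,\alpha\ \text{ on }[v^*,v]. \tag{16}$$

For the axial force we claim

$$|\partial_xf(v)-\partial_xf(v^*)|\le CQ^2r^{-1}|v-v^*|+2Q^3\alpha|\zeta|^2. \tag{17}$$

If $\alpha|\zeta|^2>Q^{-2}$, this follows from $|\partial_xf|\le Q$. Otherwise, integrate $|\partial_x^2f|\le Q$ and $|\nabla_z\partial_xf|\le Q\alpha|z|$ along the segment, using (13) and (16).

We also have

$$|\zeta|\,|\nabla\log\alpha|\le C. \tag{18}$$

If $|\zeta|\le2|z|$, this is immediate from Lemma 4(b). Otherwise $|z|\le|z^*|$ and $|\zeta|\le2|z^*|$. Then (13) and (15) give $\alpha|z^*|\le CQ/r$, so $Q\alpha|z||\zeta|\le CQ^2s/r\le1$, and Lemma 4(b) again applies.

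*Step 4 (Estimates in weight space).* Take $A^*=A(W^*)$. Combining (12), (13), (15) and (17) gives, on $\mathcal B$,

$$\Big\|g-g^*-\frac1m\sum_{i\in B}\alpha_iD\zeta_i^\top\zeta_i\Big\|\le\Lambda\|W-W^*\|+\frac{\varphi_B}Q. \tag{19}$$

Next integrate (15) and (17) along $v_{i,t}=v_i^*+t(v_i-v_i^*)$. The last term of (17) is multiplied by $|x-x^*|\le Cs$, and $Q^3s=o(1)$. Therefore

$$\begin{aligned}\mathcal L(W)-\mathcal L(W^*)={}&\langle g^*,W-W^*\rangle+O(\Lambda\|W-W^*\|^2)\\&+\frac{1+o(1)}m\sum_{i\in B}|\zeta_i|^2\int_0^1t\,\alpha_i(v_{i,t})\,dt.\end{aligned} \tag{20}$$

At $W=W^0$ the linear term vanishes. By (11), (12) and the bi-Lipschitz property of $Z$ on the slice,

$$\mathcal L(W^0)-\mathcal L(W^*)\ge Q\Lambda\varrho^2. \tag{21}$$

*Step 5 (The trial at the right scale).* Let $\delta$ be the smallest grid value that is at least

$$\max\big(\gamma/(\Lambda M^6),\ M\varrho,\ e^{-n}\big). \tag{22}$$

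It is drawn with probability $1/(n+1)$, and $\delta\le CMs/Q$. The trial has length $\ell\le2M^2\delta$. The balls of both relaxations lie within distance $3M^2\delta$ of $W^*$, and hence in $\mathcal B$. By (18) and (19), condition (4) holds on them with

$$E=\gamma+3\Lambda M^2\delta\in[e^{-n},\,2\Lambda M^6\delta].$$

At any point of these balls with $\|g\|\le ME$, inequalities (8), (11) and (12) give

$$\sum_{i\in B}|\zeta_i|\le\frac{CME}{Q^2\Lambda}\le\delta,\qquad \sum_{i\in B}\alpha_i|\zeta_i|^2\le\frac{CM^2E^2}{Q^2\Lambda}\le\Lambda\delta^2\le Q^{-2}. \tag{23}$$

Initially $|\zeta_i|\le C\varrho\le\delta$, so Lemma 6 applies to the first relaxation. If it succeeds, (23) shows that $|\zeta_i|\le C\delta\le M\delta$ after the long step. Lemma 6 then applies to the second relaxation.

With probability at least $\frac14$ both succeed. In that event, (16), (20), (21) and (23) yield

$$\mathcal L(W^+)-\mathcal L(W^0)\le\langle g^*,W^+-W^0\rangle+C\Lambda M^4\delta^2-Q\Lambda\varrho^2. \tag{24}$$

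Moreover, $\|g(W^+)\|\le2\Lambda M^7\delta$ and $Q^8\le\Lambda\le n^{\nu-1}$ imply

$$n^{-\nu}\|g(W^+)\|^2+n\ell^2\le\Lambda\delta^2.$$

It remains to bound (24) by $-\Lambda\delta^2+e^{-n}$.

*Step 6 (Three cases).* In every case, $\langle g^*,W^+-W^0\rangle\le\gamma\ell\le2\Lambda M^8\delta^2$.

If the maximum in (22) is $e^{-n}$, then $C\Lambda M^8\delta^2\le e^{-n}$, which suffices.

If the maximum is $M\varrho$, then $Q\Lambda\varrho^2\ge cQ\Lambda\delta^2/M^2$. This dominates the other terms of (24).

If the maximum is $\gamma/(\Lambda M^6)$, then $\gamma\ge\Lambda M^6\delta/e$ and $E\le2\gamma$. Put $\hat g=g^*/\gamma$. Since $\hat g\in\ker DZ(W^0)$, we have $|D\zeta_i[\hat g]|\le Cs$ on $\mathcal B$. By (8) and (19), at every point of the trial,

$$\langle\hat g,g\rangle\ge\gamma/2-C\|g\|/Q.$$

Thus a step of length $h$ raises $\langle\hat g,W\rangle$ by at most $Ch/Q$. The long step starts where $\|g\|\le2M\gamma$, so it contributes a further $-\delta/(4M)$. Hence

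$$\langle g^*,W^+-W^0\rangle\le\gamma\Big(-\frac\delta{4M}+\frac{CM^2\delta}Q\Big)\le-c\Lambda M^5\delta^2,$$

and (24) is at most $-\Lambda\delta^2$.

This proves the acceptance probability. Every call of $\mathrm{Relax}$ in any trial has at most $3nM$ rounds, so a trial costs $O((4nM)^p)$ evaluations. The expected cost of an epoch is therefore at most $n^{p+2}$. $\square$

### A.5 Proof of the Convergence Theorem

The layer gradients satisfy $W_{j+1}^\top g_{j+1}=g_jW_j^\top$. A step of length $h$ therefore changes $\mathcal D_j$ by $\eta^2(g_{j+1}^\top g_{j+1}-g_jg_j^\top)$, which has norm at most $h^2$.

Let $W^t$ be the end of epoch $t$, and suppose $Te^{-n}\le\beta$. Summing (3) and using (1),

$$\mathcal L(W^T)+n^{-\nu}\sum_{t=1}^T\|g(W^t)\|^2+n\sum_{t=1}^T\ell_t^2\le\mathcal L(W(0))+\beta\le C.$$

The total drift of each $\mathcal D_j$ is at most $C/n\le\beta$. By induction, every $W^t$ lies in $\Omega$ and Theorem 3 applies to every epoch.

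For (1), take $T=\lceil Cn^\nu\varepsilon^{-2}\rceil$. The choice of $n$ ensures $Te^{-n}\le\beta$, and some $W^t$ has $\|g\|\le\varepsilon$.

For (2), the gaps $e_t=\mathcal L(W^t)-\inf\mathcal L$ satisfy $(1+\mu n^{-\nu})e_{t+1}\le e_t+e^{-n}$. Thus

$$e_T\le C(1+\mu n^{-\nu})^{-T}+n^\nu e^{-n}/\mu,$$

which is at most $\varepsilon$ for $T=n^{\nu+2}$. $\square$

### A.6 Proofs of the Corollaries

When the inputs span, bounds on $\mathcal E$ and on all $\mathcal D_j$ bound $W$. Indeed, $A$ is then bounded. With $w=\|W_N\|_{\rm op}$, we have $\|W_j\|_{\rm op}^2=w^2+O(1)$ for all $j$. Repeated substitution of the imbalance relations gives

$$AA^\top=(W_NW_N^\top)^N+O(1+w^{2N-2}),$$

so $w$ is bounded.

*Proof of Corollary 8.* By (1), $L_0=\sup_K\mathcal L(W(0))$ is finite. Let $\Omega$ consist of the weights with $\mathcal E\le L_0+\beta$ and every $\mathcal D_j$ within $\beta$ of its initial value. It is compact, and we check that it is regular for small $\beta$.

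Case 1 is immediate. In case 2, the columns of $W_1(0)$ and the rows of $W_2(0)$ are jointly independent for almost every initialization. Then $\mathcal D_1$ has $d_2$ positive eigenvalues throughout $\Omega$, and $W_2^\top W_2\succeq\mathcal D_1$ makes $W_2$ surjective. In case 3, $W_2,\dots,W_N$ are invertible on $\Omega$. In each case, varying $W_1$ alone shows that $DA$ is surjective.

Since $D\exp_o$ has singular values at least one, $|\nabla f_i|^2\ge2f_i$. If the inputs form a basis, this gives $\|\nabla\mathcal F\|^2\ge c\mathcal F$. Regularity then gives $\|g\|^2\ge c\mathcal L$ on $\Omega$. $\square$

*Proof of Corollary 9.* Choose $\beta$ so that $\ell_0+2\beta$ still satisfies the stated bound. Let $\Omega$ consist of the weights with $\|A-\Phi\|^2=2\mathcal E\le\ell_0+2\beta$ and $\|\mathcal D_j\|\le C$. On this compact set $A$ has full rank. So $W_N\cdots W_2$ is surjective or $W_{N-1}\cdots W_1$ is injective, and $\Omega$ is regular.

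Suppose $2\mathcal L\le\ell_0+2\beta$, and put $\Delta=A-\Phi$, $G=\nabla\mathcal F$ and $Q=Ck^9$. Samples with $b_i=0$ have exactly the Euclidean loss, and the sums below omit them. Every other sample has geodesic residual at most $b_i-c$. For large $k$, Lemma 4(a) gives $\alpha_i\ge e^{ck}$ and $|z_i|\le e^{-ck}$.

Let $\varphi=\sum\alpha_i|z_i|$ and $\mathcal V=\sum\alpha_i|z_i|^2$, so that $\mathcal V\le e^{-ck}\min(\varphi,\varphi^2)$. Since $T_i\Phi=0$, Lemma 4(c) gives

$$G=\Delta+\frac1m\sum(\alpha_i-1)T_i^\top T_i\Delta+O(Q\mathcal V),\qquad \mathcal F\le\tfrac12\|\Delta\|^2+Q\mathcal V.$$

Lemma 5 implies $\varphi\le C(\|G\|+\|\Delta\|)$. Hence $Q\mathcal V=o(\|G\|^2+\|\Delta\|^2)$ as $k\to\infty$.

Pairing $G$ with $\Delta$ gives $\langle G,\Delta\rangle\ge\|\Delta\|^2-CQ\mathcal V$, so $\|\Delta\|\le2\|G\|$. Therefore $\mathcal F\le3\|G\|^2\le C\|g\|^2$. $\square$

### A.7 Proofs of the Sharpness Results

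*Proof of Proposition 10.* By (2), the first step sets $z=0$. On the axis, $\nabla f=(x-b)u$, so the second step sets $x=b$. $\square$

*Proof of Proposition 11.* Take $(d_0,d_1,d_2)=(1,2,2)$, $\xi_1=1$ and $\tilde y_1=(1,0)$. Write $w=W_1$, and let $a,a'$ be the rows of $W_2$, so that $x=\langle a,w\rangle$ and $z=\langle a',w\rangle$. Initialize

$$w=(1,0),\qquad a=(3/4,1),\qquad a'=(0,1).$$

The loss is $1/32$.

Where $\mathcal L\le1/8$, we have $|v|\le3/2$, and Lemma 4(a) gives $|z|\le\epsilon:=Ck^5e^{-k/4}$. Put $\tau=\eta\,\partial_xf$ and $\psi=\eta\alpha z$. Along an update segment,

$$z(t)=z-t\big(\tau\langle a,a'\rangle+\psi(|w|^2+|a'|^2)\big)+t^2\psi(\tau x+\psi z),\qquad 0\le t\le1.$$

All three coefficients must be $O(\epsilon)$.

In a small fixed neighborhood of the initialization, $\langle a,a'\rangle$, $|w|^2+|a'|^2$ and $x$ are bounded above and below by positive constants. The linear coefficient gives $\tau=-\chi\psi+O(\epsilon)$ with $\chi\asymp1$. The quadratic coefficient then gives $|\psi|=O(\sqrt\epsilon)$, and hence $|\tau|=O(\sqrt\epsilon)$.

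So every step starting in the neighborhood has length $O(\sqrt\epsilon)$. We may take the neighborhood so small that $\mathcal L\ge\mathcal E>1/64$ on it. Leaving it takes at least $c\epsilon^{-1/2}\ge e^{k/9}$ steps. $\square$

*Proof of Proposition 12.* We use the classical Chebyshev argument. Let $S=S_K(R)\ge2$, and let $\lambda_1,\dots,\lambda_{T+1}$ be the extremal points of the degree-$T$ Chebyshev polynomial on $[1,S^2]$. Choose $b_i\in[0,R]$ with $S_K(b_i)^2=\lambda_i$. Let $\xi_i=\sqrt m\,e_i$ and $\tilde y_i=(b_i,0)$, and initialize $v_i=(b_i,\epsilon)$.

The update is $v_i\leftarrow v_i-\eta\nabla f_i(v_i)$, and (5) gives $\alpha_i(\tilde y_i)=\lambda_i$. As $\epsilon\to0$, uniformly over step sizes in $[0,\bar\eta]$,

$$z_i(T)=\epsilon\,(q(\lambda_i)+o(1)),\qquad q(\lambda)=\prod_{t<T}(1-\eta_t\lambda).$$

Since $q(0)=1$, Lagrange interpolation at the points $\lambda_i$ gives

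$$\max_i|q(\lambda_i)|\ge\frac1{\cosh\big(T\log\frac{S+1}{S-1}\big)}\ge\frac1{\cosh1.1}>\frac12.$$

Any sufficiently small $\epsilon>0$ proves the claim. $\square$
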